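\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\dd}{\,\mathrm{d}}

\title{An Elementary Proof of Validity for the Gneiting-Mat\'ern and Gneiting-Cauchy Cross-Covariance Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

The Gneiting-Mat\'ern and Gneiting-Cauchy models of Bourotte, Allard and Porcu describe multivariate space-time data with a separate scale and smoothness for each variable. Their validity was deduced from Gneiting's theorem. That proof, like the later ones, rests on Bernstein's integral representation of completely monotone functions. We show that no representation theorem is needed. After multiplication by a binomial taper in time, non-negative definiteness follows by induction from a two-term identity, and the taper disappears in the limit. Both models are obtained under the original hypotheses, from elementary analysis and the Gaussian, Gamma and Bessel integrals.

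\bigskip
\noindent{\bf Keywords} Completely monotone function; Gneiting class; Mat\'ern covariance; Multivariate random fields; Tapering.

\section{Introduction}

A model for several variables observed in space and time can be used for prediction or simulation only if it gives a non-negative variance to every linear combination of the data. For non-separable models this property is seldom visible from the formula. We first fix the notation and review how it has been established so far.

\medskip

Let $\mathbf{C}(\h,u)=[C_{ij}(\h,u)]_{i,j=1}^p$ be a real matrix-valued function of the lag $(\h,u)\in\R^d\times\R$, with $C_{ij}(\h,u)=C_{ji}(-\h,-u)$. It is called a valid covariance function, or non-negative definite, if
\begin{equation}
\sum_{a,b=1}^n\sum_{i,j=1}^p c_{ai}\,c_{bj}\,C_{ij}(\x_a-\x_b)\geq 0
\label{eq:valid}
\end{equation}
for all $n$, all points $\x_a=(\s_a,t_a)$ and all real $c_{ai}$. The same term is used for even scalar functions on $\R$ or $\Z$. By symmetry, (\ref{eq:valid}) extends to complex coefficients when the second one is conjugated.

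A smooth function $f$ on $(0,\infty)$ is completely monotone if $(-1)^kf^{(k)}\geq0$ for all $k\geq0$. Throughout, $\psi$ is a positive continuous function on $[0,\infty)$ whose derivative is completely monotone on $(0,\infty)$. The derivative may be unbounded near the origin. For $r,\nu>0$ and $0<\lambda\leq2$, the Mat\'ern and Cauchy correlation functions are
\begin{equation*}
{\cal M}(\h;r,\nu)=\frac{2^{1-\nu}}{\Gamma(\nu)}(r\|\h\|)^\nu{\cal K}_\nu(r\|\h\|),
\qquad
{\cal C}(\h;r,\nu,\lambda)=(1+r\|\h\|^\lambda)^{-\nu},
\end{equation*}
where ${\cal K}_\nu$ is the modified Bessel function of the second kind and ${\cal M}(\mathbf{0};r,\nu)=1$.

\medskip

\citet{Gneiting2002} proved that $\psi(u^2)^{-d/2}\varphi\{\|\h\|^2/\psi(u^2)\}$ is a covariance function for every bounded completely monotone $\varphi$. \citet{Bourotte2016} built multivariate Mat\'ern and Cauchy versions, following the spatial constructions of \citet{Gneiting2010} and \citet{Apanasovich2012}. Their proof combines Gneiting's theorem, which carries the main difficulty, with a mixture theorem of \citet{PorcuZastavnyi2011} and Schur's product theorem.

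Gneiting's theorem has been extended by replacing $\psi(u^2)$ with a variogram plus a constant, or with a conditionally negative definite kernel \citep{Schlather2010,ZastavnyiPorcu2011}. Multivariate results of this kind are given by \citet{Guella2020}, \citet{MenegattoOliveira2021} and \citet{DorrSchlather2021}. To recover the models above from them, one must still know that $\psi(u^2)-\psi(0)$ is a variogram. This fact is drawn from the theorem of \citet{Bernstein1929}, by which every completely monotone function is the Laplace transform of a positive measure.

The shortest complete route that we know combines the mixtures of \citet{Bourotte2016} with the proofs of Proposition~1 and Lemma~1 in the arXiv version of \citet{Allard2020}. A Gaussian integral reduces the problem to the temporal functions $\exp\{-c\psi(u^2)\}$, $c\geq0$, and Bernstein's theorem shows that these are mixtures of Gaussian covariances. Bernstein's theorem is the one step of that route that is not a direct computation.

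\medskip

In this note we keep the computations and remove that step. Section~2 states the results and the identity on which they rest. Section~3 compares the argument with earlier ones. Complete proofs are in the Appendix.

\section{Validity through binomial tapers}

For $N\geq0$ and $m\in\Z$, let
\begin{equation*}
B_N(m)=\binom{2N}{N+m},
\end{equation*}
binomial coefficients being zero outside their usual range. Up to normalization, these are the Fourier coefficients of the classical de la Vall\'ee Poussin kernel. They are useful here because of two matching facts. Multiplying $B_N(m)$ by $N^2-m^2$ gives a positive multiple of $B_{N-1}(m)$. Dividing $f(x)-f(N^2)$ by $N^2-x$ gives a function $g$ that is completely monotone whenever $f$ is. Together they yield, for $N\geq1$,
\begin{equation}
f(m^2)B_N(m)=f(N^2)\,B_N(m)+2N(2N-1)\,g(m^2)B_{N-1}(m).
\label{eq:key}
\end{equation}
The first term on the right is a covariance function, and the second has the same form as the left-hand side with $N$ lowered by one. This leads to the following lemma. Its statement is classical \citep{Schoenberg1938}; our contribution is its proof by (\ref{eq:key}).

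\begin{lemma}
\label{lem:time}
If $f$ is continuous on $[0,\infty)$ and completely monotone on $(0,\infty)$, then $u\mapsto f(u^2)$ is non-negative definite on $\R$.
\end{lemma}

From it we derive Theorems 1 and 2 of \citet{Bourotte2016}. In both, $d,p\geq1$ are arbitrary, $\psi$ is as in Section~1, $\sigma_i,r_i,\nu_i>0$ for $i=1,\dots,p$, $\nu_{ij}=(\nu_i+\nu_j)/2$, and $\boldsymbol{\beta}=[\beta_{ij}]_{i,j=1}^p$ is any correlation matrix, possibly singular.

\begin{theorem}
\label{theo:GM}
Set
\begin{equation*}
r_{ij}^2=\frac{r_i^2+r_j^2}{2},\qquad
\rho_{ij}=\beta_{ij}\frac{\Gamma(\nu_{ij})}{\{\Gamma(\nu_i)\Gamma(\nu_j)\}^{1/2}}\frac{r_i^{\nu_i}r_j^{\nu_j}}{r_{ij}^{2\nu_{ij}}}.
\end{equation*}
Then the Gneiting-Mat\'ern model
\begin{equation*}
C^{\cal M}_{ij}(\h,u)=\frac{\sigma_i\sigma_j\rho_{ij}}{\psi(u^2)^{d/2}}\,
{\cal M}\left(\frac{\h}{\psi(u^2)^{1/2}};r_{ij},\nu_{ij}\right)
\end{equation*}
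is valid on $\R^d\times\R$.
\end{theorem}

\begin{theorem}
\label{theo:GC}
Let $0<\lambda\leq2$ and set
\begin{equation*}
r_{ij}^{-1}=\frac{r_i^{-1}+r_j^{-1}}{2},\qquad
\rho_{ij}=\beta_{ij}\frac{\Gamma(\nu_{ij})}{\{\Gamma(\nu_i)\Gamma(\nu_j)\}^{1/2}}\frac{r_{ij}^{\nu_{ij}}}{(r_i^{\nu_i}r_j^{\nu_j})^{1/2}}.
\end{equation*}
Then the Gneiting-Cauchy model
\begin{equation*}
C^{\cal C}_{ij}(\h,u)=\frac{\sigma_i\sigma_j\rho_{ij}}{\psi(u^2)^{d/2}}\,
{\cal C}\left(\frac{\h}{\psi(u^2)^{1/2}};r_{ij},\nu_{ij},\lambda\right)
\end{equation*}
is valid on $\R^d\times\R$.
\end{theorem}

\section{Discussion}

The proofs in the Appendix call on none of the theorems of Gneiting, Bernstein, Bochner, Schoenberg or Schur, and they use no variograms or auxiliary random fields. The only general property of covariance functions that they need is that inequality (\ref{eq:valid}) survives sums and integrals with non-negative weights, and pointwise limits.

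The gain concerns the whole argument, counted from the definitions. Bernstein's theorem takes one line to quote, but its proof must produce a measure from the signs of the derivatives. This is usually done by an approximation scheme followed by Helly's selection theorem or a continuity theorem, or else by the Krein--Milman theorem. The earlier route needs it for $\exp\{-c\psi(x)\}$, and again for $\exp(-vx^{\lambda/2})$ in the Cauchy model. Here the first use gives way to identity (\ref{eq:key}), which is the fundamental theorem of calculus together with a cancellation of factorials. The second gives way to the binomial series.

\medskip

The other ingredients are borrowed. The Gaussian integral (\ref{eq:gauss}) is used as in \citet{Gneiting2002} and \citet{Allard2020}. The factorization (\ref{eq:factor}) is that of \citet{Bourotte2016}, written in a variable that makes it common to both models. The series in the proof of Theorem~\ref{theo:GC} generates the discrete stable law of \citet{Steutel1979}, and the substitution made in it comes from \citet[Section XIII.4]{Feller1971}. Iterating (\ref{eq:key}) amounts to Newton interpolation of $f$ at $N^2,(N-1)^2,\dots,0$. Newton series of completely monotone functions are studied by \citet{Lamby2025}, and \citet{Maserick1984} pass from finite differences to positive quadratic forms on semigroups without integral representations. We have not found the present proof of Lemma~\ref{lem:time} in the literature.

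\medskip

The induction uses the fact that time is one-dimensional, as it is in the two theorems, and it does not give the extensions to general variograms recalled in Section~1. On the other hand, each step consumes only one derivative. Suppose that $\psi$ is positive and continuous on $[0,\infty)$, of class $C^N$ on $(0,\infty)$, and that $(-1)^{k-1}\psi^{(k)}\geq0$ only for $1\leq k\leq N$. Then $\exp\{-c\psi(m^2)\}B_N(m)$ is still non-negative definite on $\Z$. Carrying the factor $B_N$ through the rest of the Appendix shows that $B_N(m)\mathbf{C}^{\cal M}(\h,m)$ and $B_N(m)\mathbf{C}^{\cal C}(\h,m)$ are valid on $\R^d\times\Z$, although Bernstein's theorem need not apply to such a $\psi$.

\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{lem:time}}

Vandermonde's identity gives $B_N(m-m')=\sum_{k\in\Z}\binom{N}{k+m}\binom{N}{k+m'}$. The quadratic forms of $B_N$ are therefore sums of squares, and $B_N$ is non-negative definite on $\Z$. We show by induction on $N$ that so is $f(m^2)B_N(m)$, for every $f$ as in the lemma.

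For $N=0$ this function is $f(0)B_0(m)$, with $f(0)\geq0$. For $N\geq1$ and $x>0$, write
\begin{equation*}
f(x)=f(N^2)+(N^2-x)g(x),\qquad g(x)=-\int_0^1f'\{(1-y)N^2+yx\}\dd y.
\end{equation*}
The first formula extends $g$ continuously to $x=0$. The second shows that $g$ is completely monotone, since
\begin{equation*}
(-1)^kg^{(k)}(x)=\int_0^1y^k(-1)^{k+1}f^{(k+1)}\{(1-y)N^2+yx\}\dd y\geq0.
\end{equation*}
Moreover, $(N^2-m^2)B_N(m)=2N(2N-1)B_{N-1}(m)$: both sides equal $(2N)!/\{(N+m-1)!\,(N-m-1)!\}$ if $|m|<N$ and vanish otherwise. Hence (\ref{eq:key}) holds. Since $f(N^2)\geq0$, the induction hypothesis applied to $g$ completes the step.

For fixed $m$, $B_N(m)/B_N(0)=\prod_{l=1}^{|m|}(N+1-l)/(N+l)\to1$ as $N\to\infty$. Thus $f(m^2)$ is non-negative definite on $\Z$. Applying this to $x\mapsto f(x/q^2)$ covers rational instants with common denominator $q$, and continuity covers real instants. $\square$

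\bigskip

\noindent\textbf{Steps shared by the two theorems}

For $c\geq0$, the function $f=e^{-c\psi}$ is completely monotone. Indeed, $f>0$ and $-f'=c\psi'f$, so Leibniz's rule and induction on $k$ give
\begin{equation*}
(-1)^{k+1}f^{(k+1)}=c\sum_{l=0}^k\binom{k}{l}\{(-1)^l\psi^{(l+1)}\}\{(-1)^{k-l}f^{(k-l)}\}\geq0.
\end{equation*}
For $\xi\geq0$, the Gaussian integral reads
\begin{equation}
G_\xi(\h,u):=\frac{e^{-\xi\|\h\|^2/\psi(u^2)}}{\psi(u^2)^{d/2}}
=\pi^{-d/2}\int_{\R^d}e^{2\mathrm{i}\sqrt{\xi}\,\om^\top\h}\,e^{-\|\om\|^2\psi(u^2)}\dd\om.
\label{eq:gauss}
\end{equation}
With $z_a=c_ae^{2\mathrm{i}\sqrt{\xi}\,\om^\top\s_a}$, Lemma~\ref{lem:time} then gives
\begin{equation*}
\sum_{a,b}c_ac_bG_\xi(\x_a-\x_b)
=\pi^{-d/2}\int_{\R^d}\sum_{a,b}z_a\bar z_b\,e^{-\|\om\|^2\psi\{(t_a-t_b)^2\}}\dd\om\geq0,
\end{equation*}
so that $G_\xi$ is non-negative definite.

\medskip

Next, let $\gamma(v;\kappa,\nu)=\kappa^\nu v^{\nu-1}e^{-\kappa v}/\Gamma(\nu)$, $v>0$, be the Gamma density. Put $(\kappa_i,\kappa_{ij})=(r_i^2,r_{ij}^2)$ in Theorem~\ref{theo:GM} and $(\kappa_i,\kappa_{ij})=(r_i^{-1},r_{ij}^{-1})$ in Theorem~\ref{theo:GC}. In both cases $\kappa_{ij}=(\kappa_i+\kappa_j)/2$, and substituting the value of $\rho_{ij}$ gives
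\begin{equation}
\sigma_i\sigma_j\rho_{ij}\,\gamma(v;\kappa_{ij},\nu_{ij})=\beta_{ij}w_i(v)w_j(v),
\qquad w_i(v)=\sigma_i\,\gamma(v;\kappa_i,\nu_i)^{1/2}.
\label{eq:factor}
\end{equation}
It is enough to write each model as
\begin{equation}
C_{ij}(\h,u)=\sigma_i\sigma_j\rho_{ij}\int_0^\infty H_v(\h,u)\,\gamma(v;\kappa_{ij},\nu_{ij})\dd v,
\label{eq:mix}
\end{equation}
with $H_v$ non-negative definite and $0\leq H_v\leq\psi(0)^{-d/2}$. To see this, factor $\boldsymbol{\beta}=\mathbf{L}\mathbf{L}^\top$ and put $y_{al}(v)=\sum_ic_{ai}L_{il}w_i(v)$. By (\ref{eq:factor}), the left-hand side of (\ref{eq:valid}) equals
\begin{equation*}
\sum_{l=1}^p\int_0^\infty\sum_{a,b}y_{al}(v)\,y_{bl}(v)\,H_v(\x_a-\x_b)\dd v\geq0.
\end{equation*}

\bigskip

\noindent\textbf{Proof of Theorem \ref{theo:GM}}

For $A,\kappa>0$, one has $\int_0^\infty v^{\nu-1}e^{-A/v-\kappa v}\dd v=2(A/\kappa)^{\nu/2}{\cal K}_\nu(2\sqrt{A\kappa})$ \citep[Eq.~3.471.9]{Gradshteyn2007}. Taking $A=\|\h\|^2/4$ and $\kappa=r^2$ gives
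\begin{equation*}
{\cal M}(\h;r,\nu)=\int_0^\infty e^{-\|\h\|^2/(4v)}\gamma(v;r^2,\nu)\dd v,
\end{equation*}
which also holds at $\h=\mathbf{0}$. Hence (\ref{eq:mix}) holds with $H_v=G_{1/(4v)}$. $\square$

\bigskip

\noindent\textbf{Proof of Theorem \ref{theo:GC}}

The Gamma integral gives ${\cal C}(\h;r,\nu,\lambda)=\int_0^\infty e^{-v\|\h\|^\lambda}\gamma(v;r^{-1},\nu)\dd v$. Hence (\ref{eq:mix}) holds with
\begin{equation*}
H_v(\h,u)=\psi(u^2)^{-d/2}e^{-vx^\theta},\qquad x=\|\h\|^2/\psi(u^2),\quad\theta=\lambda/2\in(0,1],
\end{equation*}
and it remains to check that $H_v$ is non-negative definite. The binomial series of $1-(1-z)^\theta$ has non-negative coefficients and converges to this function on $[0,1]$. Multiplying it by $vq^\theta$, where $q\geq1$, and exponentiating, we get
\begin{equation*}
\exp\{-vq^\theta(1-z)^\theta\}=\sum_{k\geq0}\eta_k(v,q)z^k,\qquad\eta_k(v,q)\geq0,\quad0\leq z\leq1.
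\end{equation*}
Take $z=e^{-x/q}$. Since $q(1-e^{-x/q})\to x$ as $q\to\infty$,
\begin{equation*}
H_v(\h,u)=\lim_{q\to\infty}\sum_{k\geq0}\eta_k(v,q)\,G_{k/q}(\h,u),
\end{equation*}
which is a pointwise limit of non-negative definite functions. $\square$

\end{document}
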